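# Dichotomy Theorems for Computing Set Less Relations and an Application to Robust Feasibility

Claude

*Autonomous unpublished manuscript*

We classify the families of rational polytopes $R$ and polyhedral ordering cones $C$ for which the set less relation $R\subset F+C$ and its scalarization function can be computed efficiently. Here $F$ is an arbitrary polytope given by linear inequalities with auxiliary variables. Under a nonuniform exponential time hypothesis, the relation is decidable in polynomial time exactly when the efficient vertices of $R$ can be listed in polynomial time. Under the same hypothesis, we characterize the families that admit a fully polynomial approximation scheme. We also find, for every family, the threshold of the additive error attainable in time quasi-polynomial in the size of $(R,C)$ and polynomial in that of $F$.

Keywords: Set relation, scalarization, convex Pareto set, computational complexity, robustness.

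2020 Mathematics Subject Classification: 90C29, 90C60, 90C17, 68Q17.

## 1. Introduction

Set optimization compares sets by the six relations of Kuroiwa, Tanaka and Ha [13] and measures these comparisons by scalarization functions [14]. Ogata [16] characterized the relations by the signs of these functions under weak assumptions and derived criteria for robust feasibility.

For polyhedral data, Yu et al. [24] reduced the six functions to linear programs. Types (1), (2), (4) and (6) need a number of programs at most linear in the number of inequalities of the cone. The set less relations, types (3) and (5), are the ones most often used, and they behave differently. One converts the inequalities of a set into generators and then solves one program per generator. We ask for which sets and cones this conversion can be avoided.

Worst-case hardness is known for polyhedral containment [9], Minkowski sums [21] and two-stage robust optimization [7, 8]; see also [17]. These results rest on particular polytopes or on polytopes designed for a reduction. They leave open whether some other family with many vertices admits a fast algorithm.

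We answer this question for every family of rational polytopes $R$ and polyhedral cones $C$, as Grohe [10] did for the constraint structures of constraint satisfaction problems. The set $F$ compared with $R$ is arbitrary and may use auxiliary variables. Assuming a nonuniform exponential time hypothesis, Theorem 3.9 shows the following.

- The relation is decidable in polynomial time if and only if the efficient vertices of $R$ can be listed in polynomial time.
- The scalarization function has a fully polynomial additive approximation scheme if and only if $\varepsilon$-convex Pareto sets of $R$ can be computed in fully polynomial time.
- The error threshold for time quasi-polynomial in the size of $(R,C)$, and polynomial in that of $F$, equals the error threshold for quasi-polynomially many points of $R$.

The theorem rests on two unconditional reductions, which embed satisfiability into any given polytope having no small Pareto set. The first encodes a formula with $p$ variables whenever $2^{p+2}$ Pareto points are needed, at a polynomial loss of accuracy. The second requires more points but loses almost no accuracy.

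Several tools are borrowed. The first reduction uses disjunctive programming [2], linearization of products [20], hashing [22] and the folding approximation of a parabola [3, 23] (compare [4]). The second uses conditioning to remove correlations [18], bivariate polynomial encodings [1] and the creation of gaps by codes [12].

Section 2 fixes the notation and the computational model. Section 3 proves the reductions, the matching algorithms and the dichotomy theorem. Section 4 applies them to robust feasibility.

## 2. Preliminaries

Let $C=\{x\in\mathbb R^n\mid Px\ge0\}$, where $P$ is a rational $m\times n$ matrix, and let $k$ be a rational vector with $Pk=\mathbf 1$. Every rational polyhedral solid cone other than $\mathbb R^n$, together with a rational interior point $k$, has this form. Repeating a row, we assume $m\ge2$. We write $[m]=\{1,\dots,m\}$ and denote the Euclidean norm by $|\cdot|$.

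**Definition 2.1.** (Set less relations [13, 14]) For $F,R\subset\mathbb R^n$ and $i=3,5$,
$$F\preceq^{(3)}_CR\iff R\subset F+C,\qquad F\preceq^{(5)}_CR\iff F\subset R-C,$$
$$Z^{(i)}_{C,k}(F,R)=\inf\{t\in\mathbb R\mid F\preceq_C^{(i)}R+tk\}.$$

Since $Z^{(5)}_{C,k}(F,R)=Z^{(3)}_{C,k}(-R,-F)$, all results carry over to type (5) with the roles of the sets exchanged. We treat type (3) and write $Z=Z^{(3)}_{C,k}$.

All polytopes are given in the form $\{x\mid \exists u:\ Ax+Bu\le b\}$ with rational data. The *size* $\langle F\rangle$ is the bit length of the description of $F$. Auxiliary variables fit the format of [16, Section 4] after enlarging the space: regard $F$ as a polyhedron in $(x,u)\in\mathbb R^{n+n'}$ and use $R\times\{0\}$ and $C\times\mathbb R^{n'}$. Our lower bounds use these variables.

Intersections, affine images and convex hulls of finite unions of polytopes have descriptions computable in polynomial time [2]. For a polytope $Y\subset[0,1]^m$, the condition $y\in\lambda Y$ is a linear system in $y$, $\lambda\ge0$ and auxiliary variables. To obtain it, homogenize the description and add $0\le y\le\lambda\mathbf 1$. Here $0Y=\{0\}$, even for empty $Y$.

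An *instance* is a triple $I=(R,C,k)$, where $R$ is a nonempty polytope on which every coordinate of $Px$ varies by at most $1$. This condition fixes the unit of error and is achieved by rescaling $k$ and $P$. The size of $I$ is denoted by $L$, and we assume $L\ge\max\{m,4\}$. Put
$$(\pi x)_i=(Px)_i-\min_{r\in R}(Pr)_i,\qquad Y=\pi(R)\subset[0,1]^m,\qquad \iota_F(w)=\min_{x\in F}\langle w,\pi x\rangle .$$
Let $W$ be the simplex of probability vectors in $\mathbb R^m$. The minimax theorem gives
$$Z(F,R)=\max_{r\in R}\min_{x\in F}\max_{w\in W}\langle w,\pi x-\pi r\rangle=\max_{w\in W}\bigl(\iota_F(w)-\iota_R(w)\bigr).\tag{1}$$
Moreover, $F\preceq^{(3)}_CR$ if and only if $Z(F,R)\le0$. For empty $F$, which linear programming detects, we have $Z(F,R)=\infty$. To compute $Z$ *with error $\varepsilon$* means to find $z$ with $z\le Z(F,R)\le z+\varepsilon$.

The next notion is the additive version of the convex Pareto sets of [6].

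**Definition 2.2.** A finite set $T\subset R$ is an *$\varepsilon$-Pareto set* if $\iota_T\le\iota_R+\varepsilon$ on $W$. Its least possible cardinality is denoted by $\nu(\varepsilon)=\nu_I(\varepsilon)$.

We call the vertices of $Y+\mathbb R^m_+$ *efficient vertices*. A set $T$ is a $0$-Pareto set exactly when $\pi(T)$ contains all of them, so $\nu(0)$ is their number. By (1), every $\varepsilon$-Pareto set satisfies
$$\max_{r\in T}Z(F,\{r\})\le Z(F,R)\le\max_{r\in T}Z(F,\{r\})+\varepsilon.\tag{2}$$
Thus $|T|$ linear programs compute $Z$ with error $\varepsilon$.

**Lemma 2.3.** *There is a polynomial $g$ such that $\nu(\varepsilon)=\nu(0)$ for $\varepsilon\le2^{-g(L)}$. For such $\varepsilon$, the efficient vertices can be recovered from any rational $\varepsilon$-Pareto set in polynomial time.*

*Proof.* The vertices of $Y$ and the facet inequalities of $Y+\mathbb R^m_+$ have size polynomial in $L$ [19, Section 10.2]. At an efficient vertex $a$, add $m$ linearly independent inner facet normals and normalize. This gives $w\in W$ of polynomial size whose unique minimizer on $Y$ is $a$.

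Hence, for a suitable polynomial $g_1=g_1(L)$, the coordinates of $a$ have denominators at most $2^{g_1}$ and
$$\langle w,y-a\rangle\ge2^{-g_1}\|y-a\|_\infty$$
at all vertices $y$ of $Y$. By convexity of the norm, the inequality holds on $Y$. Every $\varepsilon$-Pareto set therefore contains $r$ with $\|\pi r-a\|_\infty\le2^{g_1}\varepsilon$.

If $\varepsilon\le2^{-3g_1-2}$, then $\pi r$ determines $a$, and continued fractions find it. Linear programming discards the rounded points that are not efficient vertices. □

We use the following nonuniform, almost-everywhere form of the exponential time hypothesis [11]. This form is used because an arbitrary family of instances may be sparse and hard to generate. Formulas have no repeated clauses.

**(ETH)** *There is $\alpha>0$ such that no algorithm decides satisfiability of 3-CNF formulas with $p$ variables in time $2^{\alpha p}$ for infinitely many $p$, even with an advice string of length at most $2^{\alpha p}$ depending only on $p$.*

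Finally, we recall three inequalities [5, Chapters 2, 6 and 8]. Let $Q$ be a product distribution on $[m]^K$ and $Q'$ any distribution on that set. Suppose that $f,f_1,\dots,f_N$ change by at most $1/K$ when one argument changes. Then, for $\gamma>0$,
$$Q(f>\mathbb E_Qf+\gamma)\le e^{-2\gamma^2K},\tag{3}$$
$$\mathbb E_Q\max_{j\le N}(f_j-\mathbb E_Qf_j)\le\sqrt{\ln N/(2K)},\tag{4}$$
$$|\mathbb E_{Q'}f-\mathbb E_Qf|\le\sqrt{\mathrm{KL}(Q'\|Q)/(2K)},\tag{5}$$
where $\mathrm{KL}$ is relative entropy.

## 3. Main results

We first consider high accuracy. Through Proposition 3.4, let $J\ge1$ be an integer and put
$$h=2^{-J},\quad \varepsilon=2h,\quad \kappa=\frac hm,\quad \rho=\frac h{4m},\quad \delta=\frac{h^3}{2^7m^2},\quad \eta=\rho^8=\Bigl(\frac{\varepsilon}{8m}\Bigr)^8 .$$
Let $D$ be the set of $a\in Y$ for which there is $w\ge0$ with $1\le\|w\|_1\le2$ and
$$\psi_a(y):=\langle w,y-a\rangle\ge\kappa|y-a|^2\qquad(y\in Y).\tag{6}$$
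Fix one such $w$ for each $a\in D$. By (1),
$$\psi_a\ge t>0\ \text{ on }\pi(F)\quad\Longrightarrow\quad Z(F,R)\ge t/2.\tag{7}$$

The next lemma is an ordered version of the farthest point proof of Straszewicz's theorem.

**Lemma 3.1.** *Let $T\subset R$ be finite. If every point of $D$ is within $\ell_\infty$-distance $h$ of $\pi(T)$, then $T$ is an $\varepsilon$-Pareto set.*

*Proof.* For $w_0\in W$, let $a$ minimize $\langle w_0,y\rangle-\kappa|\mathbf 1-y|^2$ over $Y$. Expanding at $a$ gives (6) with $w=w_0+2\kappa(\mathbf 1-a)$, and $1\le\|w\|_1\le1+2h\le2$. Thus $a\in D$. Also $\langle w_0,a\rangle\le\iota_R(w_0)+\kappa m$. Hence $\iota_T(w_0)\le\iota_R(w_0)+2h$. □

Let $\Theta=\{jh/(2m)\mid 0\le j<2m\}$. For $\theta\in\Theta$, call $a$ *$\theta$-regular* if every $a_i-\theta$ has distance at least $\rho$ from $h\mathbb Z$. Each coordinate excludes at most one $\theta$. So every point is regular for at least half of $\Theta$.

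Let $\tau(s)=2|s|-1$ on $[-1,1]$. Given $\theta$, define the *code* $b(y)\in\{0,1\}^M$ of $y\in Y$, where $M=m(J+1)\le m/h$, by
$$b_e(y)=1\iff\tau^l(y_i-\theta)\ge0\qquad(e=(i,l),\ i\in[m],\ 0\le l\le J).$$
The map $\tau$ doubles distances on each of $[-1,0]$ and $[0,1]$. Therefore points with the same code have $\ell_\infty$-distance at most $h$.

We now show that a small linear system can read this code near the points of $D$.

**Proposition 3.2.** *For each $\theta$ and $e$, one can construct polytopes $Y_e^0,Y_e^1\subset Y$ in time polynomial in $L$ and $J$ such that*

(i) *$y\in Y_e^{b_e(y)}$ for every $y\in Y$;*

(ii) *$\psi_a\ge\kappa\delta^2$ on $Y_e^{1-b_e(a)}$ for every $\theta$-regular $a\in D$.*

*Proof.* Let $e=(i,l)$, and let $J'$ be the least integer with $4^{-J'}\le\delta$. Then $J'\ge J$. Consider the linear system
$$y=y'+y'',\quad 0\le y_i\le1,\quad y'\in y_iY,\quad y''\in(1-y_i)Y,$$
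$$s_0=y_i-\theta,\qquad 2|s_{j-1}|-1\le s_j\le1\quad(1\le j\le J'),$$
$$\sum_{j=1}^{J'}4^{-j}(1+2s_j)\le y_i'-2\theta y_i+\theta^2.\tag{8}$$
Let $Y_e^1$ be the set of $y$ having a solution with $s_l\ge0$. Define $Y_e^0$ likewise with $s_l\le0$. Both sets lie in $Y$. Telescoping gives the identity
$$\sum_{j=1}^{J'}4^{-j}(1+2s_j)=s_0^2-4^{-J'}s_{J'}^2+\sum_{j=1}^{J'}4^{-j}\bigl[(1+s_j)^2-4s_{j-1}^2\bigr].\tag{9}$$

(i) Take $y'=y_iy$, $y''=(1-y_i)y$ and $s_j=\tau^j(s_0)$. The brackets in (9) vanish, and the right side of (8) equals $s_0^2$.

(ii) Take a solution with $\psi_a(y)\le\kappa\delta^2$. Write $y'=y_iu$ and $y''=(1-y_i)v$ with $u,v\in Y$. Since $\psi_a$ is affine and nonnegative on $Y$, (6) gives $|y-a|\le\delta$ and $y_i|u-a|^2\le\delta^2$. Hence
$$y_i'-y_i^2=y_i(u_i-y_i)\le2\delta.$$
Put $d_j=s_j-\tau(s_{j-1})\ge0$. The $j$th bracket in (9) equals $d_j(d_j+4|s_{j-1}|)\ge d_j^2$. Thus (8) and (9) yield
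$$\sum_j4^{-j}d_j^2\le y_i'-y_i^2+4^{-J'}\le3\delta.$$

Let $s^*=a_i-\theta$. As $\tau$ is $2$-Lipschitz, the Cauchy–Schwarz inequality gives
$$2^{-l}|s_l-\tau^l(s^*)|\le\delta+\sum_{j\le l}2^{-j}d_j\le\delta+\sqrt{3J\delta}\le2\sqrt{(J+1)\delta}<\rho .$$
The function $\tau^l$ has slopes $\pm2^l$, and its zeros and breakpoints lie in $h\mathbb Z$. Regularity therefore gives $|\tau^l(s^*)|\ge2^l\rho$. So $s_l$ is nonzero and has the sign of $\tau^l(s^*)$. This holds for every solution at $y$, whence $y\notin Y_e^{1-b_e(a)}$. □

**Theorem 3.3.** *Let $I$ be any instance with $\nu(\varepsilon)\ge2^{p+2}$. From a CNF formula $\varphi$ with $p$ variables one can construct a polytope $F\subset R$ such that*

- *$F=R$ if $\varphi$ is unsatisfiable;*
- *$Z(F,R)>\eta$ if $\varphi$ is satisfiable.*

*The construction takes time polynomial in $L,J,p$ and the length of $\varphi$. It uses advice of length polynomial in $L,J,p$ that does not depend on $\varphi$.*

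*Proof.* Let $A$ be a maximal subset of $D$ with pairwise $\ell_\infty$-distances greater than $h$. Lemma 3.1 gives $|A|\ge\nu(\varepsilon)$. For some $\theta$, the set $A'$ of $\theta$-regular points of $A$ has at least $2^{p+1}$ elements. Their codes are distinct.

Let $\chi:\mathbb F_2^M\to\mathbb F_2^p$ be a uniformly random affine map. The values $\chi(b(a))$, $a\in A'$, are uniform and pairwise independent. By Chebyshev's inequality, they miss a given assignment with probability at most $1/2$. Hence there is a set $\mathcal X$ of at most $p+1$ affine maps such that every assignment equals $\chi(b(a))$ for some $\chi\in\mathcal X$ and $a\in A'$. The advice consists of $\theta$ and $\mathcal X$.

For a literal $\lambda$, let $B_{\chi,\lambda}$ be the convex hull of the $b\in\{0,1\}^M$ for which $\chi(b)$ makes $\lambda$ false. This is a single parity condition. So $B_{\chi,\lambda}$ is a linear image of the unit flow polytope of a layered network with two nodes per layer, which record the partial parity. Define
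$$B=\bigcap_{\chi\in\mathcal X}\operatorname{co}\ \bigcup_{\text{clauses }c}\ \bigcap_{\lambda\in c}B_{\chi,\lambda},$$
$$F=\{x\in R\mid\exists b\in B\ \ \forall e:\ \pi x\in b_eY_e^1+(1-b_e)Y_e^0\}.$$
These descriptions are computable within the stated time.

If $\varphi$ is unsatisfiable, then $B\supset\{0,1\}^M$. Proposition 3.2(i) gives $F=R$.

Otherwise, choose $\chi\in\mathcal X$ and $a\in A'$ such that $\chi(b^*)$ satisfies $\varphi$, where $b^*=b(a)$. Every clause has a true literal $\lambda$, and all vertices of $B_{\chi,\lambda}$ differ from $b^*$. Since $\|b-b^*\|_1$ is affine on the cube, it is at least $1$ on $B$.

Let $x\in F$ have the witness $b$. Proposition 3.2(ii) gives $\psi_a(\pi x)\ge|b_e-b_e^*|\kappa\delta^2$ for every $e$. Summing over $e$ and using (7), we obtain
$$Z(F,R)\ge\frac{\kappa\delta^2}{2M}\ge\frac{h^8}{2^{15}m^6}>\eta.\qquad\square$$

Any method for comparing sets with $R$ can also be made to produce a Pareto set.

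**Proposition 3.4.** *Let $t\in\{0,\eta\}$. Suppose that a test accepts every polytope $F$ with $Z(F,R)>2\eta$ and rejects every $F$ with $Z(F,R)\le t$. Then an $\varepsilon$-Pareto set can be computed in time polynomial in $L,J,\nu(t)$, using this test as an oracle.*

*Proof.* For each $\theta\in\Theta$, form a binary tree of open boxes. Its root is $(\theta-1,\theta+1)^m$, and a longest side is bisected until all sides equal $h$. The depth is $M$. For a box $Q$, put
$$F_Q=\operatorname{co}\{x\in R\mid\pi x\notin Q\},$$
which is the convex hull of $2m$ polytopes. Starting at the root, keep $Q$ and examine its children only if the test accepts $F_Q$.

Let $T_0$ be a smallest $t$-Pareto set. Every kept box meets $\pi(T_0)$, since otherwise $T_0\subset F_Q$ and $Z(F_Q,R)\le t$. So each level of each tree contains at most $\nu(t)$ kept boxes. For each kept leaf, output a point of $R$ whose image lies in its closure.

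Let $a\in D$, and choose $\theta$ for which it is regular. For every box $Q\ni a$ of this tree, (6) gives $\psi_a\ge\kappa\rho^2$ on $\pi(F_Q)$. Hence $Z(F_Q,R)\ge2\rho^3>2\eta$, and the leaf containing $a$ is kept. Lemma 3.1 completes the proof. □

We turn to a fixed error, where the loss from $\varepsilon$ to $\eta$ is too large. From now on $\varepsilon>0$ is arbitrary, and $\gamma$ is the reciprocal of a positive integer. For $w\in W$, let $\hat w_K$ be the empirical distribution of $K$ independent samples from $w$. Concavity gives $\mathbb E\,\iota_R(\hat w_K)\le\iota_R(w)$. If Pareto sets are large, this inequality has a large gap at some $w$.

**Lemma 3.5.** *Let $N=\lceil K\ln m/\gamma^2\rceil$. If $\nu(\varepsilon)\ge m^N$, then some $w\in W$ satisfies*
$$\mathbb E\,\iota_R(\hat w_K)<\iota_R(w)-\varepsilon+\gamma .$$

*Proof.* A *rule* $\mathbf r$ assigns a point $r_\sigma\in R$ to each word $\sigma\in[m]^j$ with $0\le j<N$. Put
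$$\Phi(\mathbf r,v)=\frac1N\sum_{j<N}\mathbb E_{\sigma\sim v^{\otimes j}}\langle v,\pi r_\sigma\rangle-\iota_R(v).$$
A rule uses fewer than $m^N$ points, so they do not form an $\varepsilon$-Pareto set. Hence every rule has $\Phi(\mathbf r,v)>\varepsilon$ for some $v\in W$.

The rules form a polytope, on which $\Phi(\cdot,v)$ is affine. By compactness and the minimax theorem, there is a finitely supported random vector $v\in W$ with $\mathbb E\,\Phi(\mathbf r,v)>\varepsilon$ for all rules.

Draw $v$, and then draw $i_1,i_2,\dots$ independently from $v$. Let $w_j=\mathbb E[v\mid i_1,\dots,i_j]$. The rule that minimizes $\langle w_j,\pi r\rangle$ gives
$$\frac1N\sum_{j<N}\mathbb E\,\iota_R(w_j)>\mathbb E\,\iota_R(v)+\varepsilon.\tag{10}$$

Let $Q_j$ be the law of $(i_{j+1},\dots,i_{j+K})$ given $i_1,\dots,i_j$. All its marginals equal $w_j$. Let $H_j\in[0,\ln m]$ be the conditional entropy of $i_{j+1}$ given $i_1,\dots,i_j$. The chain rule and telescoping yield
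$$\sum_{j<N}\mathbb E\,\mathrm{KL}(Q_j\|w_j^{\otimes K})=\sum_{l=0}^{K-1}\sum_{j<N}(H_j-H_{j+l})\le K^2\ln m .$$

For $\sigma\in[m]^K$, let $f(\sigma)$ be the value of $\iota_R$ at the empirical distribution of $\sigma$. It changes by at most $1/K$ when one entry changes. Concavity gives $\mathbb E\,\mathbb E_{Q_j}f\le\mathbb E\,\iota_R(v)$. By (5) and Jensen's inequality,
$$\frac1N\sum_{j<N}\mathbb E\,\mathbb E_{w_j^{\otimes K}}f\le\mathbb E\,\iota_R(v)+\gamma.$$
Comparison with (10) shows that some value of some $w_j$ has the required property. □

Next we construct a linear relaxation of satisfiability. Fix an integer $\ell\ge1$ and put $n_0=\ell/\gamma$. Split the $p$ variables of a 3-CNF formula $\varphi$ into $\ell$ blocks of at most $\lceil p/\ell\rceil$ variables. Choose a prime $q$ with
$$pn_0(n_0m)^\ell\le q\le2pn_0(n_0m)^\ell.$$
Let $d\le p$ be least with $q^d\ge2^{\lceil p/\ell\rceil}$. Let $\Sigma$ be the set of polynomials of degree less than $d$ over $\mathbb F_q$, so that $|\Sigma|\le2q\,2^{p/\ell}$. For each block, fix a surjection from $\Sigma$ onto its assignments.

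A *table* is a polynomial $G(j,t)$ over $\mathbb F_q$ of degree less than $\ell$ in $j$ and less than $d$ in $t$. Its rows $G(j,\cdot)$, $j\in[n_0]$, belong to $\Sigma$. Any $\ell$ rows may be prescribed freely and determine $G$. The first $\ell$ rows encode an assignment.

For $E\subset[n_0]$ with $1\le|E|\le3$, call a tuple in $\Sigma^E$ *admissible* if it satisfies all clauses whose variables lie in the blocks indexed by $E\cap[\ell]$. The unknowns of the relaxation are

- a probability distribution $\mu_E$ on the admissible tuples, for each such $E$;
- a probability distribution $\lambda_t$ on the polynomials $c$ of degree less than $\ell$, for each $t\in\mathbb F_q$.

For all $E$ and $t$, we require that $(s_j(t))_{j\in E}$ under $\mu_E$ and $(c(j))_{j\in E}$ under $\lambda_t$ have the same law. These constraints are linear. We write $\mu_j=\mu_{\{j\}}$. A table encoding a satisfying assignment gives a solution consisting of point masses.

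**Lemma 3.6.** *If $\varphi$ is unsatisfiable, then every solution and all sets $S_j\subset\Sigma$ with $|S_j|\le m$ satisfy $\sum_{j=1}^{n_0}\mu_j(S_j)\le\gamma n_0$.*

*Proof.* Let $\mathcal G$ be the set of tables with $G(j,\cdot)\in S_j$ for at least $\ell$ indices $j$. Then $|\mathcal G|\le(n_0m)^\ell$. If $c(j)\in\{s(t)\mid s\in S_j\}$ for $\ell$ indices, interpolation shows that $c=G(\cdot,t)$ for some $G\in\mathcal G$. Consequently, for every $t$,
$$\sum_j\mu_j(S_j)\le\ell-1+n_0\sum_{G\in\mathcal G}\lambda_t(G(\cdot,t)).\tag{11}$$

Every table $G$ has an inadmissible tuple of rows, indexed by some $E$. An admissible tuple agrees with it at fewer than $d\le p$ points $t$. The constraints for this $E$ therefore give $\sum_t\lambda_t(G(\cdot,t))\le p$. Averaging (11) over $t$ bounds its left side by $\ell-1+n_0|\mathcal G|p/q\le\ell=\gamma n_0$. □

**Theorem 3.7.** *For all $\beta>0$ and $\gamma$ there is a constant $c$ with the following property. Let $I$ be any instance, let $p\ge\ln m$, and suppose that $\ln\nu(\varepsilon)\ge cp\ln^2m$. From a 3-CNF formula $\varphi$ with $p$ variables one can construct a polytope $F\subset R$ such that*

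- *$F=R$ if $\varphi$ is unsatisfiable;*
- *$Z(F,R)>\varepsilon-5\gamma$ if $\varphi$ is satisfiable.*

*The construction uses advice independent of $\varphi$. Its running time and advice length are at most $2^{\beta p}(pL)^c$.*

*Proof.* We use the relaxation above, with $\ell$ depending only on $\beta$ and chosen at the end. Put
$$U=\lceil(\ln|\Sigma|+\ln n_0+p+2)/\gamma^2\rceil,\qquad K=n_0U.$$
Since $p\ge\ln m$, we have $K=O(p)$ with a constant depending on $\ell$ and $\gamma$. For large $c$, Lemma 3.5 applies and supplies $w$.

Draw independent copies $v_{j,s}$ of $\hat w_U$ for $j\in[n_0]$ and $s\in\Sigma$. For each assignment $z$, fix a table $G_z$ encoding it and put
$$v_z=\frac1{n_0}\sum_jv_{j,G_z(j,\cdot)}.$$
We claim that, with positive probability, both of the following hold.

(A) For all $j$ and $y\in[0,1]^m$, fewer than $m$ elements $s$ satisfy $\langle v_{j,s},y\rangle<\langle w,y\rangle-\gamma$.

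(B) For all $z$, we have $\iota_R(v_z)<\iota_R(w)-\varepsilon+2\gamma$.

If (A) fails, then for some $j$ the average of $m$ vectors $v_{j,s}$ satisfies the same strict inequality. By linearity, it does so for some $y\in\{0,1\}^m$. By (3), this has probability at most $n_0|\Sigma|^m2^me^{-2\gamma^2Um}<1/2$. Each $v_z$ is distributed as $\hat w_K$. So (3) also shows that (B) fails with probability at most $2^pe^{-2\gamma^2K}<1/2$. This proves the claim.

The advice consists of vectors $v_{j,s}$ satisfying (A) and (B), and an integer multiple $t_0$ of $\gamma$ with
$$\iota_R(w)-3\gamma\le t_0\le\iota_R(w)-2\gamma.$$
Let $V\subset W$ be the polytope of the vectors $n_0^{-1}\sum_{j,s}\mu_j(s)v_{j,s}$ arising from solutions of the relaxation. Define
$$F=\{x\in R\mid\langle v,\pi x\rangle\ge t_0\ \text{ for all }v\in V\}.$$
If $V$ is empty, then $F=R$. Otherwise, linear programming duality describes $F$ with the dual variables as auxiliary variables.

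Suppose that $\varphi$ is unsatisfiable, and let $y\in Y$. Apply Lemma 3.6 to the exceptional sets $S_j$ in (A). For every $v\in V$,
$$\langle v,y\rangle\ge\langle w,y\rangle-\gamma-\frac1{n_0}\sum_j\mu_j(S_j)\ge\iota_R(w)-2\gamma\ge t_0 .$$
Hence $F=R$. If instead $z$ satisfies $\varphi$, then $v_z\in V$, and (1) and (B) give
$$Z(F,R)\ge t_0-\iota_R(v_z)>\varepsilon-5\gamma.$$

The running time and advice length are at most $(2^{p/\ell}q^\ell L)^{c_0}$ for an absolute constant $c_0$. Choose $\ell\ge c_0/\beta$, and then choose $c$ sufficiently large. □

In the opposite direction, the existence of a small Pareto set already yields an algorithm.

**Proposition 3.8.** *Fix $\gamma$ and a rational $\varepsilon>0$. Given an instance and an integer $d\ge\max\{1,\ln\nu(\varepsilon)\}$, one can compute an $(\varepsilon+2\gamma)$-Pareto set in time $\exp(O(d\ln^2m))L^{O(1)}$.*

*Proof.* Put $K=d/\gamma^2$ and $K'=K\lceil\log_2m\rceil/\gamma^2$. Consider the linear system with unknowns $r_\sigma\in R$, $\sigma\in[m]^K$, and constraints
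$$\mathbb E_{\sigma\sim v^{\otimes K}}\langle v,\pi r_\sigma\rangle\le\iota_R(v)+\varepsilon+\gamma\qquad(v\in W,\ K'v\in\mathbb Z^m).$$
There are at most $m^{K'}$ such constraints, so the system can be built and solved in the stated time.

To see that it is feasible, take a smallest $\varepsilon$-Pareto set $T_0$. Let $r_\sigma\in T_0$ be optimal for the empirical distribution of $\sigma$. By (4) and concavity, the left side is at most
$$\mathbb E\,\iota_{T_0}(\hat v_K)+\gamma\le\iota_{T_0}(v)+\gamma\le\iota_R(v)+\varepsilon+\gamma.$$

Let $T$ be the set of points of any solution, so that $|T|\le m^K$. For every $w\in W$, (4), the constraints and concavity give
$$\iota_T(w)\le\mathbb E\,\iota_T(\hat w_{K'})+\gamma\le\mathbb E\,\iota_R(\hat w_{K'})+\varepsilon+2\gamma\le\iota_R(w)+\varepsilon+2\gamma.\qquad\square$$

A quantity is *quasi-polynomial* if it is at most $2^{(\log_2L)^a}$ for a constant $a$. For a family $\mathcal I$ of instances, define
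$$\varepsilon^*(\mathcal I)=\inf\{\varepsilon>0\mid\nu_I(\varepsilon)\text{ is quasi-polynomial on }\mathcal I\}\in[0,1].$$

**Theorem 3.9.** (Dichotomy theorem) *Assume* (ETH). *Let $\mathcal I$ be any family of instances, and let the input consist of $I\in\mathcal I$ and an arbitrary polytope $F$.*

(a) *The relation $F\preceq_C^{(3)}R$ is decidable in polynomial time if and only if the efficient vertices can be listed in time polynomial in $L$ on $\mathcal I$.*

(b) *The value $Z(F,R)$ is computable with any given error $\varepsilon$ in time polynomial in $L,\langle F\rangle,1/\varepsilon$ if and only if an $\varepsilon$-Pareto set is computable in time polynomial in $L,1/\varepsilon$ on $\mathcal I$.*

(c) *For fixed $\varepsilon>\varepsilon^*(\mathcal I)$, the value $Z(F,R)$ is computable with error $\varepsilon$ in time $2^{(\log_2L)^a}\langle F\rangle^a$ for some constant $a$. For fixed $0<\varepsilon<\varepsilon^*(\mathcal I)$, no such algorithm exists.*

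*Proof.* The "if" parts of (a) and (b) follow from (2). The first assertion of (c) follows from (2) and Proposition 3.8.

(a) Suppose that a polynomial algorithm exists. If $\nu(0)$ is not polynomially bounded, there is a sequence of instances with $\log\nu(0)/\log L\to\infty$. Put $p=\lfloor\log_2\nu(0)\rfloor-2$. Then $p\to\infty$ and $L=2^{o(p)}$.

By Lemma 2.3, Theorem 3.3 applies with $J$ polynomial in $L$. Adding $I$ to the advice, we decide satisfiability of 3-CNF formulas in time $2^{o(p)}$ for infinitely many $p$. This contradicts (ETH), so $\nu(0)$ is polynomially bounded.

Now use Proposition 3.4 with $t=0$ and the test that accepts when the relation fails. Together with Lemma 2.3, it lists the efficient vertices in polynomial time.

(b) Suppose that the approximation scheme exists. It suffices to construct Pareto sets for $\varepsilon=2^{1-J}$. If $\nu(\varepsilon)$ is not polynomially bounded in $L/\varepsilon$, choose a sequence of pairs $(I,\varepsilon)$ along which $p=\lfloor\log_2\nu(\varepsilon)\rfloor-2$ satisfies $L/\varepsilon=2^{o(p)}$.

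Run the scheme with error $\eta$ on the polytope of Theorem 3.3. The output is positive exactly for satisfiable formulas, and the time is $2^{o(p)}$. This contradicts (ETH).

Hence $\nu(\eta)$ is polynomial in $L/\varepsilon$. Apply Proposition 3.4 with $t=\eta$, accepting when the output of the scheme with error $\eta$ exceeds $\eta$.

(c) Suppose that an algorithm exists for some $\varepsilon<\varepsilon^*(\mathcal I)$ and $a\ge1$. Choose $\gamma$ with $\varepsilon'=\varepsilon+5\gamma<\varepsilon^*(\mathcal I)$. Put $\beta=\alpha/(2a)$, with $\alpha$ from (ETH), and take $c$ from Theorem 3.7.

Since $\nu(\varepsilon')$ is not quasi-polynomial, there is a sequence of instances along which
$$p=\bigl\lfloor\ln\nu(\varepsilon')/(c\ln^2m)\bigr\rfloor$$
satisfies $p/(\log_2L)^a\to\infty$. Apply Theorem 3.7 with $\varepsilon'$. The output of the algorithm is positive exactly for satisfiable formulas. The total time and advice length are at most $2^{\alpha p/2+o(p)}$, a contradiction. □

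Once the efficient vertices are listed, (2) takes time linear in their number. Any improvement of this exponent would speed up satisfiability.

**Corollary 3.10.** *Suppose that $\nu(0)$ is not polynomially bounded on $\mathcal I$, and that the relation is decidable in time $\nu(0)^{1-\zeta}(L+\langle F\rangle)^{O(1)}$ for some $\zeta\in(0,1)$. Then, for every fixed clause width, satisfiability is decidable in time $2^{(1-\zeta+o(1))p}$ for infinitely many $p$, with advice of length $2^{o(p)}$.*

*Proof.* Use the reduction in the proof of Theorem 3.9(a), where $\nu(0)<2^{p+3}$ and $L=2^{o(p)}$. □

This conclusion would refute the corresponding nonuniform form of the strong exponential time hypothesis.

## 4. Application

The robustness criterion of type (3) in [16, Section 4] asks for a decision $s$ such that every perturbed right-hand side $r\in R$ admits some $x\in F(s)$ with $r-x\in C$. Suppose that the graph
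$$\Gamma=\{(s,x)\mid s\in S,\ x\in F(s)\}$$
is a nonempty polytope, described as in Section 2. The criterion holds exactly when the *margin* $\min_{s\in S}Z(F(s),R)$ is nonpositive.

**Corollary 4.1.** *Under* (ETH), *Theorem 3.9 remains true with input $\Gamma$ in place of $F$, the criterion in place of the relation, and the margin in place of $Z(F,R)$.*

*Proof.* Given an $\varepsilon$-Pareto set $T$, solve
$$\mathrm{LP}(T)\qquad\begin{cases}\text{Minimize}&t\\ \text{subject to}&(s,x_r)\in\Gamma\ \text{ and }\ P(x_r-r)\le t\mathbf 1\quad\text{for all }r\in T.\end{cases}$$
By (2), its value gives the margin with error $\varepsilon$. This proves the positive assertions. The converse assertions follow by taking $S$ to be a single point. □

Thus, in each of the three regimes of Theorem 3.9, solving $\mathrm{LP}(T)$ for a suitable $T$ does as well as any algorithm.

**Example 4.2.** Let $R$ be the unit flow polytope of an acyclic network, and let the two rows of $P$ be normalized cost vectors. Optimizing over a grid of weights with spacing $\varepsilon/2$ gives an $\varepsilon$-Pareto set. So the margin has a fully polynomial approximation scheme.

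On the other hand, Carstensen's networks with $N$ nodes have $N^{\Omega(\log N)}$ efficient vertices, with costs of polynomial bit length [15]. Under (ETH), the criterion cannot be decided exactly in polynomial time on this family, although the cone has only two facets.

**Example 4.3.** For even $n$, let $C=\mathbb R^n_+$, $k=\mathbf 1$ and
$$R=\Bigl\{x\in[0,1]^n\Bigm|\sum_ix_i=n/2\Bigr\}.$$
The center of $R$ alone is a $\frac12$-Pareto set.

Now pair the coordinates, choose one from each pair at random, and let $w$ be uniform on the chosen coordinates. Then $\iota_R(w)=0$. For fixed $x\in R$ and $\varepsilon<1/2$, Hoeffding's inequality bounds the probability that $\langle w,x\rangle\le\varepsilon$ by $e^{-n(1/2-\varepsilon)^2}$. Hence $\nu(\varepsilon)\ge e^{n(1/2-\varepsilon)^2}$ and $\varepsilon^*=1/2$. Under (ETH), no polynomial algorithm guarantees a smaller constant error than testing the center.

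Theorem 3.9(c) does not cover the boundary value $\varepsilon=\varepsilon^*$. We also leave open whether it holds with "polynomial" in place of "quasi-polynomial". The obstacle is the factor $\ln^2m$ in Theorem 3.7 and Proposition 3.8.

## References

[1] S. Arora, S. Safra: *Probabilistic checking of proofs: a new characterization of NP*, J. ACM 45 (1998) 70–122.

[2] E. Balas: *Disjunctive programming: properties of the convex hull of feasible points*, Discrete Appl. Math. 89 (1998) 3–44.

[3] B. Beach, R. Hildebrand, J. Huchette: *Compact mixed-integer programming formulations in quadratic optimization*, J. Global Optimization 84 (2022) 869–912.

[4] A. Ben-Tal, A. Nemirovski: *On polyhedral approximations of the second-order cone*, Math. Oper. Res. 26 (2001) 193–205.

[5] S. Boucheron, G. Lugosi, P. Massart: *Concentration Inequalities*, Oxford University Press, Oxford (2013).

[6] I. Diakonikolas, M. Yannakakis: *Succinct approximate convex Pareto curves*, in: Proc. SODA (2008) 74–83.

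[7] O. El Housni, A. Foussoul, V. Goyal: *LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization*, arXiv:2112.00868 (2021).

[8] U. Feige, K. Jain, M. Mahdian, V. Mirrokni: *Robust combinatorial optimization with exponential scenarios*, in: Proc. IPCO (2007) 439–453.

[9] R. M. Freund, J. B. Orlin: *On the complexity of four polyhedral set containment problems*, Math. Programming 33 (1985) 139–145.

[10] M. Grohe: *The complexity of homomorphism and constraint satisfaction problems seen from the other side*, J. ACM 54 (2007), Article 1.

[11] R. Impagliazzo, R. Paturi: *On the complexity of k-SAT*, J. Comput. System Sci. 62 (2001) 367–375.

[12] Karthik C. S., I. Livni Navon: *On hardness of approximation of parameterized set cover and label cover: threshold graphs from error correcting codes*, in: Proc. SOSA (2021).

[13] D. Kuroiwa, T. Tanaka, T. X. D. Ha: *On cone convexity of set-valued maps*, Nonlinear Analysis 30 (1997) 1487–1496.

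[14] I. Kuwano, T. Tanaka, S. Yamada: *Characterization of nonlinear scalarizing functions for set-valued maps*, in: Proc. Asian Conf. Nonlinear Analysis and Optimization, Yokohama Publishers, Yokohama (2009) 193–204.

[15] K. Mulmuley, P. Shah: *A lower bound for the shortest path problem*, J. Comput. System Sci. 63 (2001) 253–267.

[16] Y. Ogata: *Generalized characterization theorems for set relations and an application to multi-valued optimization*, Minimax Theory Appl. 9 (2024) 377–388.

[17] M. Poss, J. Kurtz, M. Goerigk, D. Henke: *The complexity landscape of robust (integer) linear programming*, arXiv:2608.21574 (2026).

[18] P. Raghavendra, N. Tan: *Approximating CSPs with global cardinality constraints using SDP hierarchies*, in: Proc. SODA (2012) 373–387.

[19] A. Schrijver: *Theory of Linear and Integer Programming*, Wiley, Chichester (1986).

[20] H. D. Sherali, W. P. Adams: *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM J. Discrete Math. 3 (1990) 411–430.

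[21] H. R. Tiwary: *On the hardness of computing intersection, union and Minkowski sum of polytopes*, Discrete Comput. Geom. 40 (2008) 469–479.

[22] L. G. Valiant, V. V. Vazirani: *NP is as easy as detecting unique solutions*, Theoret. Comput. Sci. 47 (1986) 85–93.

[23] D. Yarotsky: *Error bounds for approximations with deep ReLU networks*, Neural Networks 94 (2017) 103–114.

[24] H. Yu, K. Ike, Y. Ogata, T. Tanaka: *A calculation approach to scalarization for polyhedral sets by means of set relations*, Taiwanese J. Math. 23 (2019) 255–267.
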